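# A Little Depth Is Also Necessary: Graph Connectivity Requires Nearly Log-Depth Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers of depth $O(\log n)$ can solve graph connectivity, but the evidence that they *need* growing depth has rested on open complexity conjectures. We remove these conjectures for causally masked transformers that read the graph as an edge list. With polylogarithmic width and precision, depth $\Omega(\log n/\log\log n)$ is necessary, even given $n^{1-\epsilon}$ chain-of-thought steps or padding tokens. The bound holds on *random inputs*: for large $n$, no shallower model can tell with 51% accuracy whether two given vertices lie on the same cycle of a uniformly random permutation. Conversely, one fixed causal transformer, looped $O(\log n)$ times, solves undirected connectivity on all graphs without padding. Together, these results determine the required depth up to a $\log\log n$ factor. We also show that the analogous lower bound for any regular language would separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$.

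## 1 Introduction

Merrill and Sabharwal (2025a) showed that repeating a block of layers $O(\log n)$ times lets a transformer recognize regular languages and solve graph connectivity. They argued that depth is a better resource for these problems than width or chain of thought (CoT). The negative half of this argument assumes that the problems lie outside $\mathsf{TC}^0$. Even then, it excludes only *constant* depth and *logarithmically many* CoT steps. Sanford et al. (2024) obtain an $\Omega(\log n)$ depth bound for connectivity, but assume the one-versus-two-cycles conjecture. A recent comparison of transformer theories still lists both kinds of hardness as conditional (Altabaa et al., 2026). This leaves two questions:

1. **Necessary Depth:** Can we prove, without any conjecture, that connectivity requires roughly logarithmic depth? Is this true of typical graphs?
2. **Substitutes for Depth:** Can a long chain of thought make up for the missing layers?

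We answer both for causal transformers, the architecture of most language models. Our main result (Theorem 1) concerns an $L$-layer model that keeps $b$ bits per edge in each layer and uses $T$ positions after the edge list. If it beats chance by a constant on the graph of a random permutation of $n$ vertices, then

$$n \le T\cdot b^{L}\cdot (2L)^{O(L)}.$$

This has two consequences. First, **nearly logarithmic depth is necessary** at polylogarithmic width (Corollary 1.1). We complement this with an $O(\log n)$-depth construction that needs neither padding nor unmasked heads (Theorem 2). Second, **CoT is a poor substitute for depth**: at fixed depth and polylogarithmic width, $n/\mathrm{polylog}(n)$ steps are required (Corollary 1.2).

The closest earlier result is the unconditional lower bound for multi-layer decoders of Chen, Peng, and Wu (2025), also used by Arunachalam et al. (2026). It gives a size bound of $n^{2^{-4L}}$ for a purpose-built composition task, which becomes vacuous at depth about $\log\log n$. Our bound lasts to exponentially greater depth, allows CoT, and applies to a standard problem under the uniform distribution.

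## 2 Preliminaries: Causal Transformers

We prove the lower bound in a permissive model. Logarithms are base 2.

**Definition 1.** Fix a set $\mathbb D$ of at most $2^p$ reals and a monotone rounding map $[\cdot]:\mathbb R\to\mathbb D$. A *causal transformer* of depth $L\ge1$, width $m$, and precision $p$ has states $\mathbf h_i^\ell\in\mathbb D^m$ for $0\le \ell\le L$, computed as follows.

1. The state $\mathbf h_i^0$ is a function of token $i$.
2. In layer $\ell$, position $i$ computes at most $3m$ *reductions* $r_1,r_2,\ldots$ in turn. Each has the form
$$r_k=\Big[\sum_{j\le i} f(\mathbf h_i^{\ell-1},r_1,\ldots,r_{k-1},\mathbf h_j^{\ell-1})\Big]$$
for a real-valued $f$, or the same form with $\max$ in place of the sum.
3. The state $\mathbf h_i^\ell$ is a function of $\mathbf h_i^{\ell-1}$ and these reductions.

All functions are arbitrary and may depend on $n,\ell,i,j,k$.

An attention head needs one reduction for its maximum score, one for its normalizer, and one per output coordinate. Thus Definition 1 covers softmax and averaging-hard attention with any positional encodings, normalization, and feedforward networks, looped or not. It includes the causal transformers of Merrill and Sabharwal (2025a) over any $p$-bit datatype.

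**Inputs, Padding, and Chain of Thought.** The vertices are $0,\ldots,n-1$. The input consists of a fixed preamble, a list of edges taking $\kappa$ tokens each, and a *suffix* of $T\ge1$ positions. In the lower bound, the suffix begins with the fixed query "are 0 and 1 connected?". The initial state of each later position is any function of the states at earlier suffix positions. This covers padding, CoT, and continuous CoT. The answer $\mathrm{out}\in\{0,1\}$ is any function of the suffix states. If decoding is randomized, we fix the best choice of random bits.

We assume $p\ge\log n$. In proving the lower bound we may also assume $m,\kappa\le n$, since it is trivial otherwise.

## 3 Shallow Transformers Cannot Predict Deep Tree Sums

Our main tool is a lower bound for an algebraic problem, which we will later find inside a random graph. Like Chen, Peng, and Wu, we use the fact that early tokens cannot react to later ones. We combine it with repeated Cauchy–Schwarz, as in Babai, Nisan, and Szegedy (1992), over geometrically shrinking segments, as in Fredman and Saks (1989).

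The *$\ell$-history* of a segment of positions is the list of its states in layers $0,\ldots,\ell$. Put $\beta=23Lmp$.

**Lemma 1 (Cut).** *Let $I,J,K$ be consecutive segments, where $I$ starts at the first position and $J$ lies in the edge list with $|J|\le\kappa n$. Let $K$ be either the suffix or a segment whose tokens are held fixed. Let $1\le\ell\le L$, and let $\varphi$ be a complex-valued function of the $\ell$-history of $K$ with $|\varphi|\le1$. Then, as the tokens of $I$ and $J$ vary,*

$$\varphi=\sum_r w_r\,A_r(\text{tokens of }I)\,B_r\big((\ell-1)\text{-history of }J\big),$$

*where $|A_r|,|B_r|\le1$ and $\sum_r|w_r|\le 2^{\beta|K|}$.*

The proof is in Appendix A. The lemma moves one segment to the left and one layer down, at a cost governed by the length of the later segment.

**Tree Sums.** Fix a prime $q\ge12L$ and an integer $\lambda\ge q$. Set

$$d=14L\beta\lambda,\qquad N_j=Td^{\,L+1-j}\quad(1\le j\le L+1),\qquad N_0=N_1 .$$

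Take a tree with levels $U_1,\ldots,U_{L+1}$, where $U_1$ contains the leaves and $U_{L+1}$ contains only the root. The root has $Td$ children and every other internal node has $d$. Thus $|U_j|=N_j$ for $1\le j\le L$.

Each leaf $u$ has a value $c_u\in\mathbb F_q$, and each non-root node $u$ has a weight $a_u\in\mathbb F_q\setminus\{0\}$. These are all independent and uniform. An internal node $v$ has value

$$c_v=\sum_{u\text{ child of }v}a_uc_u .$$

Let $c$ be the value of the root. It is uniform, being a nonzero linear form in the leaf values for every choice of weights.

Write $x_0$ for the leaf values and $x_j$ for the weights on $U_j$. The values on $U_j$ depend only on $x_0,\ldots,x_{j-1}$. Let $\chi(z)=e^{2\pi \mathrm i z/q}$.

**Lemma 2 (Tree Sums).** *Suppose the input is a fixed prefix, then consecutive segments $K_0,\ldots,K_L$ of a list of $n$ edges, then the suffix $K_{L+1}$. Suppose that for $j\le L$ the tokens of $K_j$ depend only on $x_j$, and $|K_j|\le\lambda N_j$. Then every $L$-layer causal transformer satisfies*

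$$\big|\mathbb E[\mathrm{out}\cdot\chi(tc)]\big|<2^{-q}\qquad\text{for all nonzero }t\in\mathbb F_q .$$

*Proof.* Suppose this fails for some $t$. We prove the following for $j=L,L-1,\ldots,0$.

> **Claim $j$.** There is $\alpha\in\mathbb F_q^{U_{j+1}}$ with at most an $(L-j)/(2L)$ fraction of zero entries, and there are $\varphi,\varphi'$ of modulus at most 1, such that
> $$\Big|\,\mathbb E_{x_0,\ldots,x_j}\Big[\varphi\,\varphi'\,\chi\Big(\sum_{v\in U_{j+1}}\alpha_vc_v\Big)\Big]\Big|\ge2^{-\lambda N_{j+1}}.$$
> Each of $\varphi,\varphi'$ is a function of the $j$-history of $K_{j+1}$. For $j<L$, they are evaluated in two separate runs, each with its own fixed value of $x_{j+1}$.

Claim $L$ holds with $\alpha=t$, $\varphi=\mathrm{out}$, and $\varphi'=1$. Now assume Claim $j$ for some $j\ge1$.

*Moving down one layer.* Apply Lemma 1 to $\varphi$ and $\varphi'$ with $J=K_j$ and $K=K_{j+1}$. By causality, $K_j$ has the same history in both runs. Multiplying the two expansions gives one of the same form, with total weight at most $2^{2\beta\lambda N_{j+1}}$. Hence some term $AB$ satisfies

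$$\Big|\,\mathbb E\Big[A\,B\,\chi\Big(\sum_{u\in U_j}\alpha_{\mathrm{parent}(u)}\,a_uc_u\Big)\Big]\Big|\ge 2^{-3\beta\lambda N_{j+1}}.$$

Here $A$ depends only on $x_0,\ldots,x_{j-1}$, and $B$ is a function of the $(j-1)$-history of $K_j$.

*Removing $A$.* Let $\eta=2^{-N_j/(2L)}=2^{-7\beta\lambda N_{j+1}}$. Cauchy–Schwarz gives

$$\mathbb E_{x_0,\ldots,x_{j-1}}\big|\mathbb E_{x_j}[B\,\chi(\cdots)]\big|^2\ge 2^{-6\beta\lambda N_{j+1}}\ge2\eta .$$

Expand the square using an independent copy $x_j'=(a'_u)$ of $x_j$, and let $B'$ be the value of $B$ in the run with $x_j'$. We obtain

$$\mathbb E_{x_j,x_j'}\Big|\,\mathbb E_{x_0,\ldots,x_{j-1}}\Big[B\,\overline{B'}\,\chi\Big(\sum_{u\in U_j}\alpha'_uc_u\Big)\Big]\Big|\ge2\eta,
\qquad \alpha'_u=\alpha_{\mathrm{parent}(u)}(a_u-a'_u). \tag{1}$$

*Fixing two distant copies.* Let $k=\lceil N_j/(2L)\rceil$. Since $q\ge12L$, the probability that $x_j$ and $x_j'$ agree in at least $k$ entries is at most

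$$\binom{N_j}{k}(q-1)^{-k}\le\Big(\frac{2eL}{q-1}\Big)^k\le2^{-k}\le\eta .$$

The inner modulus in (1) is at most 1. So some pair with fewer than $k$ agreements has inner modulus at least $\eta\ge 2^{-\lambda N_j}$. Fix this pair.

All nodes of $U_{j+1}$ have equally many children, so the fraction of zeros in $\alpha'$ exceeds that in $\alpha$ by at most $1/(2L)$. This proves Claim $j-1$, with $\varphi=B$ and $\varphi'=\overline{B'}$.

*The contradiction.* In Claim 0, $\varphi$ and $\varphi'$ depend only on embeddings of fixed tokens, so they are constants. Also $\alpha\ne0$, and the leaf values are independent and uniform. The expectation is therefore exactly zero. $\square$

## 4 Graph Connectivity Requires Nearly Log Depth

The *graph of a permutation* $\pi$ has the $n$ edges $(v,\pi(v))$. It is a union of cycles, so directed reachability and undirected connectivity coincide on it. Our lower bound therefore applies to both.

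**Theorem 1 (Connectivity Lower Bound).** *There is an absolute constant $C$ with the following property. Let $\pi$ be a uniformly random permutation of $n$ vertices, with its edges $(v,\pi(v))$ listed in any fixed order of $v$. If a causal transformer decides whether 0 and 1 are connected with probability at least $1/2+\delta$, where $\delta>0$, then*

$$n\le T\,(\kappa mp)^L\,(L/\delta)^{CL}.$$

*Proof Sketch (full proof in Appendix B).* Start $q$ walkers on the graph. Following a fixed schedule, stop them at edges that lie in prescribed segments of the input. Permuting the endpoints of the $q$ edges at a stop permutes the walkers, and this rewiring preserves the uniform distribution. We choose rewirings whose net effect is to shift the walkers cyclically by a tree sum.

By Lemma 2, the model's answer barely depends on this shift. It follows that the answer reveals almost nothing about how the walkers are permuted, apart from the sign of that permutation. The sign says almost nothing about connectivity. $\square$

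**Corollary 1.1 (Depth Scaling).** *Fix $\epsilon>0$, and suppose $\kappa mp\le\mathrm{polylog}(n)$ and $T\le n^{1-\epsilon}$. Then accuracy $1/2+1/\mathrm{polylog}(n)$ requires depth $\Omega(\log n/\log\log n)$.*

*Proof.* If $L\le\log n$, Theorem 1 gives $n^\epsilon\le(\log n)^{O(L)}$. $\square$

## 5 Log Depth Suffices Without Padding

Corollary 1.1 is nearly tight only if log depth suffices *in the same setting*. The construction of Merrill and Sabharwal (2025a) uses unmasked heads and $n^3$ padding tokens. That of Sanford et al. (2024) uses unmasked heads and polynomial width. For undirected graphs, none of these is needed.

We use the universal transformers of Merrill and Sabharwal, which have averaging-hard attention, masked pre-norm, and ReLU feedforward sublayers. Vertex names are binary strings of length $w=\lceil\log n\rceil$. After a beginning-of-sequence (BoS) symbol, the input lists at most $n^2$ edges as `u,v;` and ends with a query `s,t?`.

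**Theorem 2 (Causal Connectivity).** *There is a causally masked universal transformer that solves undirected connectivity when unrolled $3\lceil\log n\rceil+2$ times, with no padding or CoT. Its weights, width, and positional encoding are independent of $n$, and it uses $O(\log n)$-bit rationals.*

*Proof Sketch (full proof in Appendix C).* As in Borůvka's algorithm, each vertex selects its earliest edge. Every other edge that mentions the vertex comes later, so it can see this choice through the causal mask. A round shortcuts the selected forest once and merges each root with its children. The sum of the tree heights, a potential also used by Awerbuch and Shiloach (1987), halves in every round. $\square$

Here $\kappa=2w+2$, so Corollary 1.1 applies to the same architecture and input format. The optimal depth thus lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

## 6 Trading Depth for Width or Chain of Thought

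Unconditional CoT lower bounds were known for one-layer models (Peng et al., 2024) and for unique-hard attention (Amiri et al., 2025). Fixing $L$ in Theorem 1 gives one for softmax models with any constant number of layers.

**Corollary 1.2 (Width and CoT Scaling).** *At any fixed depth $L$, accuracy 51% requires $T(\kappa mp)^L=\Omega(n)$. In particular:*

- *if $\kappa mp\le\mathrm{polylog}(n)$, then $T\ge n/\mathrm{polylog}(n)$;*
- *if $T\le n^{1-\epsilon}$, then $\kappa mp=\Omega(n^{\epsilon/L})$.*

So a narrow, fixed-depth model needs almost as many steps as it would take to write out the cycle vertex by vertex. By Theorem 2, $O(\log n)$ loops replace all of them.

## 7 Why Regular Languages Are Different

One might hope for the same lower bound for regular languages. Adapting the self-reduction of Allender and Koucký (2010) to the causal mask shows that this would settle a long-standing problem in circuit complexity.

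**Theorem 3 (Barrier for Regular Languages).** *If non-uniform $\mathsf{TC}^0$ equals non-uniform $\mathsf{NC}^1$, then every regular language is recognized on strings of length $n$ by transformers as in Definition 1 with $m=O(1)$, $p=O(\log n)$, and $L=O(\log\log n)$, without padding or CoT.*

The proof is in Appendix D.

## 8 Conclusion

For causal transformers reading edge lists, the need for growing depth on graph connectivity does not depend on any conjecture. At polylogarithmic width, nearly logarithmic depth is required on random inputs, whatever the weights, and $n^{1-\epsilon}$ CoT steps do not change this. Logarithmic depth suffices with a single fixed model.

## Limitations

A factor of $\log\log n$ remains between our bounds, and the upper bound covers only undirected graphs. The constants in Theorem 1 are too large to predict behavior at practical context lengths.

The lower bound relies on the causal mask, the edge-list format, and a short suffix. It does not cover the padded adjacency-matrix setting of Merrill and Sabharwal (2025a). With arbitrary polynomial padding, even a superconstant depth bound would place connectivity outside uniform $\mathsf{TC}^0$ (Merrill and Sabharwal, 2025b).

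## A Cut Lemma Proof

Say that a function of two arguments has *weight* at most $W$ if it equals $\sum_r w_rA_rB_r$, where $A_r$ depends on the first argument, $B_r$ depends on the second, $|A_r|,|B_r|\le1$, and $\sum_r|w_r|\le W$. Weight bounds add under sums and multiply under products.

**Comparisons.** Let $X,Y$ be real-valued functions of the two arguments, where $Y$ takes at most $2^M$ values. Consider the test $X+Y\ge\theta$; strict inequalities are handled identically. Let $y$ be the rank of $Y$ among its possible values, starting from 0. Let $x$ be the number of these values for which the test fails, given $X$. The test fails exactly when $x>y$.

Writing $x,y$ with $M+1$ bits,

$$\mathbb 1[x>y]=\sum_{k}x_k(1-y_k)\,\mathbb 1[x\text{ and }y\text{ agree above bit }k].$$

Equality of bit strings has weight at most 1, since $\mathbb 1[u=v]=\mathbb E_z[(-1)^{z\cdot u}(-1)^{z\cdot v}]$ for uniform $z$. So the test has weight at most $M+2$.

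Membership of $X+Y$ in an interval is a difference of two such tests, and has weight at most $2(M+2)$. Membership of $\max(X,Y)$ in an interval is a difference of two products of indicators, and has weight at most 2.

**Records.** A *record* lists candidate values for the $\ell$-history of $K$ and for all reductions at $K$ in layers $1,\ldots,\ell$. There are at most $2^{5Lmp|K|}$ records. Call a record *admissible* if it obeys the embedding, generation, and state-update rules inside $K$. This property does not depend on $I$ or $J$.

Fix an admissible record. For each reduction, test whether it has its recorded value when computed from the true states on $I\cup J$ and the recorded data on $K$. By induction on position, layer, and reduction index, the record is the true one exactly when all tests pass. There are at most $3Lm|K|$ tests.

Rounding is monotone, so each test asks whether $X+Y$ or $\max(X,Y)$ lies in an interval. Here $X$ collects the contributions of $I$ and $K$, and depends only on the tokens of $I$. The term $Y$ depends only on the states of $J$ in a single layer below $\ell$.

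We may therefore take $M=mp|J|\le2^{4p}$, so each test has weight at most $2^{6p}$. The indicator of the record then has weight at most $2^{18Lmp|K|}$. Summing these indicators, each multiplied by the corresponding value of $\varphi$, gives weight at most $2^{23Lmp|K|}$. $\square$

## B Connectivity Lower Bound Proof

Let $q\ge12L$ be prime, set $\lambda=2\kappa q^4$, and take $d$ and $N_j$ from Section 3. Then $d=644L^2q^4\kappa mp$. We will show, for an absolute constant $C_0$, that

$$n\ge4q^4Td^L\quad\Longrightarrow\quad\text{accuracy}\le\tfrac12+C_0/q. \tag{2}$$

By Bertrand's postulate, we can choose $q=O(L/\delta)$ with $C_0/q<\delta$. Accuracy $1/2+\delta$ then forces $n<4q^4Td^L$, which proves Theorem 1 because $L/\delta\ge2$.

**Segments.** Assume the hypothesis of (2). Working backward from the end of the edge list, choose consecutive segments $K_L,\ldots,K_0$ such that $K_j$ holds the outgoing edges of exactly $q^4N_j$ vertices other than 0 and 1. Call this vertex set $V_j$. Then $|K_j|\le\kappa(q^4N_j+2)\le\lambda N_j$.

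Choose a set $Q$ of $q$ vertices that contains 0 and 1 and avoids every $V_j$. There is room for all these choices because $\sum_{j=0}^LN_j\le3Td^L$. Identify $Q$ with $\mathbb F_q$ in an arbitrary way.

Let $\gamma(\pi)$ be the permutation of $Q$ that sends $z$ to the next element of $Q$ on its cycle in $\pi$. Vertices 0 and 1 are connected exactly when they share a cycle of $\gamma(\pi)$.

**Tree Sums as Words.** In the style of Barrington (1989), we encode a tree sum as a word of permutations of $\mathbb F_q$, applied from left to right.

- A leaf $u$ has the word: multiply by $a_u^{-1}$, add $c_u$, multiply by $a_u$.
- Any other non-root node $u$ has the word: multiply by $a_u^{-1}$, apply the words of its children, multiply by $a_u$.
- The word of the root concatenates the words of its children.

By induction, the word of a non-root node $u$ adds $a_uc_u$. So the word $g=(g_1,\ldots,g_S)$ of the root composes to $\tau^c$, where $\tau(z)=z+1$.

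Each letter $g_s$ depends on just one block of variables $x_{j_s}$. The *schedule* $j_1,\ldots,j_S$ is fixed, and it contains each $j$ at most $2N_j$ times.

**Good Permutations.** For $z\in Q$, let $t_0(z)=z$. Let $t_s(z)$ be the first vertex of $V_{j_s}$ strictly after $t_{s-1}(z)$ on its cycle. Call $\pi$ *good* if, for every $z\in Q$, the walk from $z$ reaches $t_1(z),\ldots,t_S(z)$ before it next meets $Q$. In that case all the $t_s(z)$ are distinct. Goodness does not depend on how $Q$ was identified with $\mathbb F_q$.

We claim that $\pi$ is good with probability $1-O(1/q)$. Reveal $\pi$ while searching for the $t_s(z)$ in order of $s$ and then $z$, stopping if a walk meets $Q$. Each step asks for an image not yet revealed. So the revealed images form an initial segment of a uniformly random ordering of the vertices.

In this ordering, the probability that at least half of $V_j$ precedes all of $Q$ is at most

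$$\Big(1-\frac{|V_j|/2}{|V_j|+q}\Big)^q\le(3/4)^q .$$

A search for $V_j$ that starts with more than half of $V_j$ unrevealed meets $Q$ first with conditional probability at most $2q/|V_j|$. There are at most $2qN_j$ searches for $V_j$. Hence

$$\Pr[\pi\text{ is not good}]\le(L+1)\big((3/4)^q+4/q^2\big)=O(1/q). \tag{3}$$

**Rewiring.** This step is related to Kilian's (1988) randomization of group products. Let $g=(g_1,\ldots,g_S)$ be any tuple of permutations of $Q$, and put $G_s=g_s\circ\cdots\circ g_1$, with $G_0$ the identity. For good $\pi$, define $\pi'=R_g\pi$ by

$$\pi'(t_s(z))=\pi\big(t_s(g_s(z))\big)\qquad(1\le s\le S,\ z\in Q),$$

leaving all other images unchanged. This is again a permutation.

From $t_s(z)$, the new walk follows the old walk out of $t_s(g_s(z))$. It meets no rewired vertex until it reaches $t_{s+1}(g_s(z))$ or, if $s=S$, returns to $Q$. Therefore $\pi'$ is good, and

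$$t'_s=t_s\circ G_{s-1},\qquad\gamma(\pi')=\gamma(\pi)\circ G_S. \tag{4}$$

Given $g$ and $\pi'$, equation (4) recovers every $t_s$, and hence $\pi$. Thus $R_g$ is a bijection on the good permutations.

Let $\mathcal G_\sigma$ be the set of good $\pi$ with $\gamma(\pi)=\sigma$. By (4), $R_g$ maps $\mathcal G_\sigma$ onto $\mathcal G_{\sigma\circ G_S}$. Since $G_S$ can be any permutation, $\gamma$ is uniform conditional on goodness.

**The Answer Sees Only the Sign.** Define $\nu(\sigma)=\Pr[\mathrm{out}=1\mid\pi\in\mathcal G_\sigma]$.

Fix a good $\pi$, and let $g$ be the word of a random tree sum. In the edge list of $R_g\pi$, the tokens of $K_j$ depend only on $x_j$, and all tokens before $K_0$ are fixed. So Lemma 2 applies. Since $c$ is uniform, Fourier inversion gives, for each $y\in\mathbb F_q$,

$$\Pr[\mathrm{out}=1\mid c=y]=\mathbb E[\mathrm{out}]+\sum_{t\ne0}\chi(-ty)\,\mathbb E[\mathrm{out}\cdot\chi(tc)].$$

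The values at $y=0$ and $y=1$ therefore differ by at most $2q2^{-q}$.

Now average over $\pi\in\mathcal G_\sigma$. For each fixed word with $c=y$, the permutation $R_g\pi$ is uniform on $\mathcal G_{\sigma\circ\tau^y}$. We conclude that

$$|\nu(\sigma)-\nu(\sigma\circ\tau)|\le2q2^{-q}.$$

The identification of $Q$ with $\mathbb F_q$ was arbitrary, so this holds for *every* $q$-cycle $\tau$.

Every 3-cycle is a product of two $q$-cycles, because $(1\,2\cdots q)\circ(1\,2\,3)$ is a $q$-cycle. Every even permutation of $Q$ is a product of at most $q$ 3-cycles. Hence $\nu$ varies by at most $4q^22^{-q}$ among permutations of the same sign.

**The Sign Does Not Help.** Generate a uniform permutation of $Q$ by inserting its elements into cycle notation one at a time, beginning with vertices 0 and 1. These two share a cycle with probability $1/2$, and later insertions do not change this.

The $k$th element becomes a fixed point with probability $1/k$, and otherwise flips the sign. So conditional on either answer to the connectivity question, the expected sign has modulus

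$$\prod_{k=3}^q\frac{k-2}{k}=\frac{2}{q(q-1)}.$$

The sign and the answer are each uniform. Thus, conditional on either sign, the answer is "yes" with probability $\frac12\pm\frac1{q(q-1)}$.

It follows that the accuracy on good permutations is at most

$$\frac12+\frac1{q(q-1)}+4q^22^{-q}.$$

Adding (3) proves (2). $\square$

## C Causal Connectivity Proof

**The Algorithm.** Each edge keeps an ordered pair of vertex names at its position in the list. It is *live* if the two names differ. For a vertex $v$ that occurs in a live edge, let $e(v)$ be the earliest such edge. The query also keeps two names, but does not count as an edge. A round has four steps, each performed simultaneously at all positions.

1. **Select.** A live edge $(u,v)$ that equals $e(u)$ becomes a *link* with child $u$ and parent $v$. Otherwise, if it equals $e(v)$, it is rewritten as $(v,u)$ and becomes a link with child $v$.
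2. **Jump.** If $(u,v)$ and $(v,z)$ are links, the first is rewritten as $(u,z)$.
3. **Mark.** A link is *top* if its parent is not the child of any link.
4. **Merge.** For each top link $(u,v)$, rename $u$ to $v$ in all live edges and in the query.

Each vertex is the child of at most one link. If $(u,v)$ and $(v,z)$ are links, the second is $e(v)$ and so comes strictly earlier. Thus the links form a forest. It spans the vertices that occur in live edges, and each of its trees has at least two vertices.

Step 2 replaces each tree by another tree on the same vertices, and step 4 contracts edges. Both preserve the answer to the query.

**Causality.** During step 2, a non-root vertex $u$ can gain only the links of its grandchildren, which come later than its own link. Step 4 creates new occurrences only of roots. Hence:

> $(\ast)$ The link with child $u$ remains the earliest live edge containing $u$ until $u$ is merged away.

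In particular, every step requires an edge to consult only itself and earlier edges.

**Convergence.** Between rounds, consider the forest of surviving links on the vertices that occur in live edges. Initially it consists of singletons. Let the *height* of a tree be the number of vertices on its longest leaf-to-root path, and let $\Phi$ be the sum of the heights. Initially $\Phi\le n$.

By $(\ast)$, step 1 keeps all surviving links with their orientations, and adds links only out of old roots. Each new tree is thus a union of old trees. A leaf-to-root path visits each old tree at most once, so the new height $k$ is at most the sum of the old heights. Also $k\ge2$.

Step 2 takes a vertex at distance $a$ from the root to distance $\lceil a/2\rceil$. Step 4 removes one level. The resulting height is $\lceil(k-1)/2\rceil\le k/2$, so $\Phi$ at least halves.

After $\lceil\log n\rceil$ rounds we have $\Phi\le1$, whereas a live edge would force $\Phi\ge2$. So no live edges remain, and $s,t$ are connected exactly when their names agree.

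**Storage.** Registers hold either flags $\pm1$ or rational unit vectors. Masked pre-norm on a fixed set of registers therefore multiplies them by a constant. We make this constant rational by adding constant registers.

Feedforward sublayers implement Boolean operations. They also implement conditional copies: for $|x|\le1$ and a flag $f$, the expression $\mathrm{ReLU}(x+f-1)-\mathrm{ReLU}(-x+f-1)$ equals $x$ if $f=1$ and $0$ otherwise.

We use three constant-depth operations from Merrill and Sabharwal (2025a, Appendix A): reading the sign of a cell, testing equality of scalars, and clearing or overwriting a cell. Temporary cells are cleared before their inputs change.

**Names.** To encode a binary name, start from $(0,1,0)$ and apply one rotation per bit:

$$M_0=\tfrac15\begin{pmatrix}3&-4&0\\4&3&0\\0&0&5\end{pmatrix},\qquad
M_1=\tfrac15\begin{pmatrix}5&0&0\\0&3&-4\\0&4&3\end{pmatrix}.$$

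After $k\ge1$ bits, multiply the vector by $5^k$ and reduce modulo 5. By induction, the result is a nonzero multiple of $(1,3,0)$ if the last bit was 0, and of $(0,1,3)$ if it was 1. So the last bit can be read off and undone. Distinct names of length $w$ thus have distinct unit vectors, with $O(\log n)$-bit entries. We add a fourth coordinate, whose basis vector $\bot$ means "no name".

Let $\rho(i)=(i^2-1,\,2i)/(i^2+1)$, which is a unit vector. Position $i$ has the positional encoding $(\rho(i),\rho(i-1))$, which lets it attend uniquely to its predecessor.

In each loop, a token whose predecessor is ready copies the predecessor's partially read pair of names, updates the pair with its own symbol, and becomes ready. The first token of each edge or query starts afresh. After $2w+2$ loops, all `;` and `?` tokens become ready simultaneously and copy their two names into working registers. Each further loop performs one round.

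**Lookups.** Suppose a token seeks flagged positions whose name $\mathbf k$ equals its own name $\mathbf q$. Use attention scores $\mathbf q\cdot\mathbf k$ at flagged positions, at most $-1$ at unflagged positions, and exactly $1$ at BoS. These scores are bilinear in the registers. The head then averages over BoS and the exact matches. It has two uses.

- *Counting.* Give BoS the value $a+\frac12$ and all other positions the value $-1$. The output is positive exactly when there are at most $a$ matches. An edge $(u,v)$ equals $e(u)$ exactly when, among live edges up to and including it, $u$ occurs once on the left and never on the right. This and the symmetric test implement step 1.
- *Fetching.* Flag the links, or only the top links, and use their children as keys. There is at most one match. Give a link with parent $\mathbf y$ the value $2\mathbf y-\bot$, and give BoS the value $\bot$. The output is $\mathbf y$ if there is a match and $\bot$ otherwise. This implements steps 2–4.

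A round therefore takes constantly many layers, and all arithmetic is exact on $O(\log n)$-bit rationals. After $3w+2$ loops, the final layers compare the two names of the query. $\square$

## D Regular Language Barrier Proof

It suffices to multiply $n$ elements of a fixed finite monoid, a problem in $\mathsf{NC}^1$. By hypothesis, there are constants $D$ and $r\ge1$ such that any $k\ge2$ elements can be multiplied by a depth-$D$ majority circuit of size at most $k^r$.

Divide the positions into segments of length $s$, and suppose each position holds the product from the start of its segment up to itself. This is true initially for $s=1$. Group the segments $k=\max(2,\lfloor s^{1/r}\rfloor)$ at a time.

The $a$th segment of a group, if complete, computes the product of the totals of the previous $a-1$ segments in the group. For $a\le2$, this needs at most a lookup. Otherwise, the circuit has at most $s$ gates, which we assign to the positions of the segment in topological order. Each gate is one reduction over earlier positions followed by a threshold, so $D$ layers suffice.

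The last position of the segment reads the result and multiplies it by the total of its own segment. Each position in the next segment of the group reads this value and multiplies it by its own partial product.

Thus $D+O(1)$ layers, of constant width and logarithmic precision, establish the invariant for length $ks$. Once $s$ exceeds a constant, $ks\ge s^{1+1/(2r)}$. So $O(\log\log n)$ repetitions reach $s\ge n$, at which point the last position holds the full product. $\square$
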